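# Generalization from active sub-networks: near-optimal sparsity-aware bounds for deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network evaluates each input with only part of its neurons. Muthukumar and Sulam (2023) turned this observation into a PAC-Bayes bound whose complexity grows with the number $a$ of active neurons per layer and at least cubically with the depth $K$. Under the same assumptions, and for an arbitrary prior, we prove a bound in which the depth enters quadratically. At small margins, $a$ is replaced by $1+a/(1+\eta)^2$, where $\eta$ bounds the reduced babel function of the weights. The rate is $1/m$ when the empirical loss vanishes. A lower bound shows that these dependencies are nearly optimal. We also remove the norm constraints from the hypothesis class: it suffices to measure the sub-matrices that each training sample activates, and each sample may use its own sparsity levels.

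## 1 Introduction

Bounds on the test error of an over-parameterized network usually replace its number of parameters by norms of its weights (Bartlett et al., 2017; Neyshabur et al., 2018). These norms describe the layers on worst-case inputs, and they can be far larger than anything the data encounter. This has motivated bounds based on the sensitivity of the trained network at the training points (Nagarajan and Kolter, 2019; Wei and Ma, 2019, 2020).

Sparse activations are one source of low sensitivity. Muthukumar and Sulam (2023), henceforth MS, showed that if enough neurons are switched off with some room to spare, operator norms can be replaced by norms of small sub-matrices. Their main theorem is a derandomized PAC-Bayes bound in which the posterior variance is inversely proportional to an effective width $d_{\rm eff}$, of order $a\log d$ for layers of width $d$. It leaves two questions open. Is this the right price in width and depth? And must one control every small sub-matrix, including those that the data never use?

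**Our contributions.** We answer both questions. For a simple comparison, suppose that all layers share the active width $a$, the babel bound $\eta$ and the normalized distance $\Delta$ from the mean of a Gaussian prior. Let the normalized margin $\gamma$ satisfy $\gamma^2\le1/(1+\eta)$. Up to logarithms, the results are as follows.

| | Complexity | Weight of the sparse loss | Rate at zero empirical loss |
|---|---|---|---|
| MS, Theorem 3 | $K^3d_{\rm eff}\,\Delta^2/\gamma^2$ ($K^5$ in their complete bound) | $2K$ | $m^{-1/2}$ |
| Theorem 1 | $K^2\big(1+\frac{a}{(1+\eta)^2}\big)\Delta^2/\gamma^2$ | $1$ | $m^{-1}$ |
| Theorem 3 (lower bound, $\gamma$ small) | $K^2\frac{a^{1-o(1)}}{(1+\eta)^2}\Delta^2/\gamma^2$ | | $m^{-1}$ |

Theorem 2 applies to all networks, with no norm constraint. Its loss inspects only the sub-network that is active, or nearly so, at each training sample.

Our proofs do not perturb the network itself. We apply the PAC-Bayes theorem to a randomized *verifier*. It receives noisy information about the weights, tries to simulate the active sub-network, and rejects when it cannot.

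**Manuscript organization.** Section 2 treats a single layer. Section 3 builds the verifier and states the generalization bounds. Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Notation and Definitions

We write $[n]=\{1,\dots,n\}$ and $(\cdot)_+$ for the entrywise ReLU. The matrix $W[J,J']$ consists of the rows $J$ and columns $J'$ of $W$. The map $\Pi_J$ sets the coordinates outside $J$ to zero. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letter $c$ denotes absolute constants.

**Definition 1** (Sparse norm and reduced babel function; MS). For $W\in\mathbb R^{d\times d'}$, let $J$ and $J'$ range over row and column sets of sizes $d-s$ and $d'-s'$. Then
$$\|W\|_{(s,s')}=\max_{J,J'}\|W[J,J']\|,\qquad 
\mu_{s,s'}(W)=\frac{\max_J\max_{j\in J}\sum_{i\in J\setminus\{j\}}\max_{J'}|\langle W[i,J'],W[j,J']\rangle|}{\|W\|^2_{(d-1,s')}}.$$

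Gershgorin's theorem gives
$$\|W\|_{(s,s')}\le\|W\|_{(d-1,s')}\sqrt{1+\mu_{s,s'}(W)}.\tag{1}$$

### 1.2 Learning Theoretic Framework

Inputs satisfy $\|x\|\le\mathsf M$, and labels lie in $[C]$ with $C\ge2$. The training set consists of $m\ge8$ i.i.d. samples $z=(x,y)$.

We identify a network $h$ with its weights $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $k\in[K+1]$, where $d_{K+1}=C$. It computes
$$x_0=x,\qquad u_k=W_kx_{k-1},\qquad x_k=(u_k)_+,\qquad h(x)=u_{K+1}.$$
The number of neurons is $N=\sum_{k=1}^{K+1}d_k$. The margin is $\rho(h,z)=h(x)_y-\max_{j\ne y}h(x)_j$. The risk is $R_0(h)=\Pr[\rho(h,z)\le0]$, and $\hat R_\gamma(h)$ is the fraction of training samples with margin below $\gamma$.

We write $\mathcal N(h,\sigma^2)$ for the law obtained by adding independent $\mathcal N(0,\sigma_k^2)$ noise to each entry of each $W_k$. We also set $\|h-h'\|_\sigma^2=\sum_k\|W_k-W_k'\|_F^2/\sigma_k^2$.

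## 2 Warm up: estimating a feed-forward map

Gaussian noise of size $\tau$ in the weights can bias each ReLU output by order $\tau$. Over $a$ active neurons this bias has norm of order $\tau\sqrt a$, and it may align with the top singular vector of the next layer. We first remove it. The construction is a Gaussian version of the multilevel estimator of Daniely and Granot (2024), a device familiar from Monte Carlo simulation (Rhee and Glynn, 2015).

**Definition 2** (Sketch). Fix $\tau>0$ and an integer $L\ge1$. A sketch of $W$ records the following, independently for each row $w$:

- the vector $w^{0}=w+\tau g_0$;
- bits $\iota_l\sim\mathrm{Bernoulli}(4^{-l})$ for $l\in[L]$;
- only when $\iota_l=1$, the vectors $w^{l}=w+2^{-l}\tau g_l$ and $\tilde w^{l}=w+2^{1-l}\tau g_l'$.

The vectors $g_l,g_l'$ are standard Gaussian, and all draws are independent. At an input $v$, the readout $\Psi(v)$ has, for the row $w$, the coordinate
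$$\langle w^{0},v\rangle_++\sum_{l=1}^L\iota_l4^l\big(\langle w^{l},v\rangle_+-\langle\tilde w^{l},v\rangle_+\big).$$

**Lemma 1.** *Let $V=1+5L$.*

1. **Bias and variance.** *The coordinates of $\Psi(v)$ are independent. Each has variance at most $V\tau^2\|v\|^2$, and $\|\mathbb E\Psi(v)-(Wv)_+\|_\infty\le2^{-L}\tau\|v\|$.*
2. **Information.** *The KL divergence between the sketches of $W$ and $W'$ is at most $V\|W-W'\|_F^2/(2\tau^2)$.*

A logarithmic number of levels therefore makes the error essentially centered. When such an error passes through a matrix $A$, its mean square is governed by $\|A\|_F^2$, rather than by $a\|A\|^2$.

## 3 A generalization theory for active sub-networks

We fix the following hyper-parameters before seeing the data.

| Base hyper-parameter | Role |
|---|---|
| $s_k\in\{0,\dots,d_k-1\}$ | number of inactive neurons |
| $\xi_k>0$ | bound on reduced row norms |
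| $\eta_k\ge0$ | bound on the coherence of rows |
| $q_k\ge1$ | bound on the stable rank of sub-matrices |
| $0<\gamma_1\le\dots\le\gamma_{K+1}\le1$ | thresholds for the radii and the margin |
| $\pi_1,\dots,\pi_K>0$ with $\sum_k\pi_k\le1$ | division of the error budget among layers |

By convention $s_0=0$, $s_{K+1}=C-1$, $\eta_{K+1}=0$ and $q_{K+1}=1$. We put
$$a_k=d_k-s_k,\qquad\lambda_k=\xi_k\sqrt{1+\eta_k},\qquad\zeta_k=\mathsf M\prod_{l\le k}\lambda_l.$$
The effective widths and the variances are
$$\omega_k=\frac{q_{k+1}+a_k\gamma_k^2}{1+\eta_k},\qquad\sigma_k^2=\frac{\gamma_k^2\xi_k^2}{1+\omega_k/\pi_k}\quad(k\in[K]),\qquad\sigma_{K+1}=\gamma_{K+1}\xi_{K+1}.\tag{2}$$

**Definition 3** (Norm bounded networks). A network is in $\mathcal H$ if, for each $k\in[K+1]$, every $a_k\times a_{k-1}$ sub-matrix of $W_k$ has rows of norm at most $\xi_k$, operator norm at most $\lambda_k$, and squared Frobenius norm at most $q_k\lambda_k^2$.

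Unless stated otherwise, we use the default value
$$q_k=\max\{1,\;a_k/(1+\eta_k)\}.$$
For this value the Frobenius condition follows from the row condition. The class of MS, which we denote by $\mathcal H_\mu$, imposes the same row condition and $\mu_{s_k,s_{k-1}}(W_k)\le\eta_k$ for $k\in[K]$. By (1), $\mathcal H_\mu\subset\mathcal H$.

**Definition 4** (Near-active sets). Let $J_0=[d_0]$. For $k\in[K]$, let
$$J_k=J_k(h,x)=\{j:\ u_k[j]>-2\gamma_k\xi_k\zeta_{k-1}\}.$$

The sparse local radius $r_k$ of MS is the positive part of the $s_k$-th largest entry of $-u_k/(\xi_k\zeta_{k-1})$, and it is infinite when $s_k=0$. Thus $|J_k|\le a_k$ exactly when $r_k\ge2\gamma_k$.

### 3.1 Simulating the network output

Let $c_0=2^{12}$ and $L=\lceil\log_2N\rceil$. Let $n$ be the least odd integer with $2^n\ge32N$. Given positive variances $\bar\sigma_k^2\le\sigma_k^2$, set $\tau_k^2=\bar\sigma_k^2/(c_0V)$.

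A *report* on $h$ consists of the following independent objects:

- for each $k\in[K+1]$, matrices $\widetilde W_k^{1},\dots,\widetilde W_k^{n}$, obtained by adding $\mathcal N(0,\tau_k^2)$ noise to the entries of $W_k$;
- for each $k\in[K]$, $n+1$ sketches of $W_k$ at level $\tau_k$, with readouts $\Psi_k^0,\dots,\Psi_k^n$.

The verifier sees a report. It also knows a set $\mathcal A$ of networks that contains $h$.

**Definition 5** (Admissible pairs). Let $k\in[K]$, $G\subset[d_k]$ and $G'\subset[d_{k-1}]$. The pair $(G,G')$ is admissible for $\mathcal A$ if $|G|\le a_k$ and every network in $\mathcal A$ satisfies
$$\|W_k[G,G']\|\le\lambda_k,\qquad\|W_k[G,G']\|_F^2\le q_k\lambda_k^2,\qquad\max_i\|W_{k+1}[i,G]\|\le\xi_{k+1}.$$

Shrinking $G$ or $G'$ preserves admissibility. We say that $(h,z)$ is *certified* if all pairs $(J_k,J_{k-1})$ are admissible and $\rho(h,z)\ge4\gamma_{K+1}\zeta_{K+1}$.

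**Definition 6** (Verifier). On input $z=(x,y)$, set $G_0=[d_0]$ and $\hat x_0^0=\dots=\hat x_0^n=x$. For $k=1,\dots,K+1$:

1. Let $\hat u_k$ be the coordinatewise median of the vectors $\widetilde W_k^i\hat x_{k-1}^i$, $i\in[n]$.
2. If $k=K+1$, stop. Accept if the margin of $\hat u_{K+1}$ at $y$ is at least $2\gamma_{K+1}\zeta_{K+1}$, and reject otherwise.
3. Set $G_k=\{j:\hat u_k[j]>-\gamma_k\xi_k\zeta_{k-1}\}$. If $(G_k,G_{k-1})$ is not admissible, reject and stop.
4. Set $\hat x_k^i=\Pi_{G_k}\Psi_k^i(\hat x^0_{k-1})$ for $i=0,\dots,n$.

Copies $1,\dots,n$ select the next active set, while copy $0$ carries the signal forward. This separation keeps the noise in the signal independent of the sub-matrix through which it passes.

**Proposition 1.** *Let $h\in\mathcal A$ and fix $z$. With probability at least $15/16$ over the report, every $\hat u_k$ that the verifier computes satisfies*
$$\|\hat u_k-u_k\|_\infty<\gamma_k\xi_k\zeta_{k-1}.\tag{3}$$
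*On this event, the verifier rejects if $\rho(h,z)\le0$, and it accepts if $(h,z)$ is certified.*

The proposition assumes nothing about the sparsity of $h$ at $z$. We therefore never need to show, layer by layer, that sparsity carries over to test points.

### 3.2 Sparsity-aware generalization

Let $\hat R_{\rm sp}(h)$ be the fraction of training samples for which $\rho(h,z)<4\gamma_{K+1}\zeta_{K+1}$ or $|J_k|>a_k$ for some $k\in[K]$.

**Theorem 1.** *Let $\mathcal P$ be any prior on the weights that is independent of the sample. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$R_0(h)\le\hat R_{\rm sp}(h)+\sqrt{\hat R_{\rm sp}(h)\,B}+B,$$
*where $\sigma$ is given by (2) and*
$$B=\frac cm\Big[\big(1+\mathrm{KL}(\mathcal N(h,\sigma^2)\,\|\,\mathcal P)\big)\log^3N\,\log m+\log\tfrac1\delta\Big].$$
*The same holds for any fixed smaller variances.*

The second theorem has no hypothesis class. Let $\Theta$ be a finite set of choices of the base hyper-parameters, each with the default $q_k$. Let $\hat R_{\rm loc}(h)$ be the fraction of training samples for which no choice in $\Theta$ satisfies all of the following:
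$$\begin{aligned}
&\rho(h,z)\ge4\gamma_{K+1}\zeta_{K+1},\\
&|J_k|\le a_k\quad\text{and}\quad\|W_k[J_k,J_{k-1}]\|\le\tfrac K{K+1}\lambda_k&&(k\in[K]),\\
&\max_i\|W_k[i,J_{k-1}]\|\le\tfrac K{K+1}\xi_k&&(k\in[K+1]).
\end{aligned}\tag{4}$$
For $k\in[K+1]$, define
$$\alpha_k=\sqrt{a_k}+\sqrt{a_{k-1}}+\sqrt{2\log\Big[2(K+1)|\Theta|\tbinom{d_k}{a_k}\tbinom{d_{k-1}}{a_{k-1}}\Big]},\qquad\tilde\sigma_k=\min_{\Theta}\min\Big\{\sigma_k,\frac{\xi_k}{4(K+1)\alpha_k}\Big\}.$$

**Theorem 2.** *Let $\mathcal P$ be any prior that is independent of the sample. With probability at least $1-\delta$, every network $h$ of the given architecture satisfies*
$$R_0(h)\le\hat R_{\rm loc}(h)+\sqrt{\hat R_{\rm loc}(h)\,\tilde B}+\tilde B,$$
*where*
$$\tilde B=\frac cm\Big[\big(1+\mathrm{KL}(\mathcal N(h,\tilde\sigma^2)\,\|\,\mathcal P)\big)\log^3N\,\log(m|\Theta|)+\log\tfrac1\delta\Big].$$

For comparison, MS fix $\epsilon_k>0$ and take $\gamma_k=\prod_{l\le k}(1+\epsilon_l)-1$. Their Theorem 3 states that, for $h\in\mathcal H_\mu$,
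$$R_0(h)\le\hat R_{4\gamma_{K+1}\zeta_{K+1}}(h)+2K\,\hat p+\tilde O\Big(\sqrt{\mathrm{KL}(\mathcal N(h,\sigma_{\rm MS}^2)\,\|\,\mathcal P)/m}\Big).$$
Here $\hat p$ is the fraction of samples with $r_k<3\gamma_k$ for some $k$, and
$$\sigma_{{\rm MS},k}^2=\frac{\epsilon_k^2\xi_k^2}{16\big(2d_{\rm eff}+\log(2(K+1)\sqrt m)\big)},\qquad d_{\rm eff}=\max_{k\in[K]}\frac{a_k\log d_k+a_{k-1}\log d_{k-1}}2.$$
Their bound is trivial when $\gamma_{K+1}>1/2$, because the margin of a sparse sample is at most $2\zeta_{K+1}$. Our restriction $\gamma_{K+1}\le1$ therefore loses nothing. Moreover $\hat R_{\rm sp}\le\hat R_{4\gamma_{K+1}\zeta_{K+1}}+\hat p$.

**Sparsity.** Use the thresholds of MS, and take $\pi_k=(\epsilon_k/\gamma_k)^2/Z$ with $Z=\sum_{k\le K}(\epsilon_k/\gamma_k)^2$. Then $Z<2$ when the $\epsilon_k$ are equal, and $Z\le1+\log(\gamma_K/\gamma_1)$ in general. Equation (2) gives
$$\sigma_k^2\ge\frac{\epsilon_k^2\xi_k^2}{1+Z\omega_k}.$$
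So $1+\omega_k$ takes the place of $d_{\rm eff}$. Since $\omega_k\le a_k+a_{k+1}$, Theorem 1 implies the bound of MS up to logarithms, for every prior.

The gain can be the whole of $d_{\rm eff}$. The input dimension, which $d_{\rm eff}$ always contains, does not appear in $\omega_k$. For small thresholds,
$$1+\omega_k\asymp1+\frac{a_{k+1}}{(1+\eta_k)(1+\eta_{k+1})}.$$
This is bounded in the last hidden layer, and in every layer once $\eta\ge\sqrt a$.

**Sensitivity.** Suppose that layer $k$ contains $a_k$ identical rows of reduced norm $\xi_k$. Membership in $\mathcal H$ then forces $\lambda_k\ge\sqrt{a_k}\,\xi_k$, even if these neurons are off at every training point. In (4), rows outside $J_k$ do not enter the operator norm. Theorem 2 can thus save a factor of order $\sqrt{a_k}$ in each layer, and these factors multiply in $\zeta_{K+1}$. The slack $K/(K+1)$ costs at most a factor $4$ in total. Checking (4) takes one singular value computation per sample, layer and choice in $\Theta$.

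The price of Theorem 2 is the second term in $\tilde\sigma_k$, which does not depend on the thresholds. When $|\Theta|=1$ and $\epsilon_k\le1/K$, this term is still at least $\sigma_{{\rm MS},k}$, up to logarithms.

**Dependence on depth.** Take $\mathcal P=\mathcal N(h^0,\sigma^2)$ and write $\Delta_k=\|W_k-W_k^0\|_F/\xi_k$. Then
$$2\,\mathrm{KL}=\sum_{k=1}^{K+1}\frac{\Delta_k^2}{\gamma_k^2}+\sum_{k=1}^K\frac{\omega_k\Delta_k^2}{\pi_k\gamma_k^2}.\tag{5}$$
Suppose that $\Delta_k\le\Delta$ and $\omega_k\le\omega$, and keep the thresholds of MS with equal $\epsilon_k=\epsilon$. Then $\gamma_k\ge k\epsilon$ and $\epsilon\asymp\gamma/K$, where $\gamma=\gamma_{K+1}$. With $\pi_k\propto1/k$, equation (5) is $\tilde O(K^2(1+\omega)\Delta^2/\gamma^2)$.

The divergence in MS is of order $K^3d_{\rm eff}\Delta^2/\gamma^2$. Their complete bound (their Theorem 4) sums $K$ square roots of comparable size, which amounts to a further factor $K^2$. We save one factor of $K$ because centered errors add in mean square. We save the other two by applying the PAC-Bayes theorem once instead of once per layer.

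**Comparison to related work.** The sparse norms and the radius come from MS and from Muthukumar and Sulam (2022). Building favorable data-dependent conditions into the loss goes back to Nagarajan and Kolter (2019) and Wei and Ma (2019). The ReLU bound of Nagarajan and Kolter uses Jacobians at the data, but it needs pre-activations bounded away from zero. Condition (4) allows all $a_k$ near-active neurons to sit at zero.

Awasthi et al. (2024) and Li et al. (2026) study sparse activations with one hidden layer. They need no radius, and their bounds are polynomial in the total width. Daniely and Granot (2024) use a multilevel estimator to obtain logarithmic dependence on the width with one dense hidden layer, and they ask about deeper networks.

Shamir (2026) treats deep dense networks with zero reference matrices. He obtains sample complexity $\tilde O(\varepsilon^{-4}\sum_kq_kq_{k+1})$ at normalized accuracy $\varepsilon$, where the $q_k$ are stable ranks. His proof also passes centered sampling errors through the next weight matrix. Theorem 1 with $s_k=\eta_k=0$ and $q_k$ the stable ranks is quadratic in $1/\gamma$ and allows any reference. It does not subsume his result, because $\omega_k$ retains the term $d_k\gamma_k^2$. Neither of these dense results uses sparsity. With sparse activations, the norms of the full matrices can be arbitrarily larger than those in (4).

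### 3.3 Hyper-parameter search

As in MS, hyper-parameters may be selected from a finite grid after training, at an additive cost equal to the logarithm of its size. This also optimizes $\pi$.

Consider the vectors with $\pi_k=n_k/(2K)$, where the $n_k$ are positive integers with sum at most $2K$. There are $\binom{2K}K\le4^K$ of them. For every probability vector $\pi^*$, one of them satisfies $\pi\ge\pi^*/2$. Taking $\pi_k^*\propto\sqrt{\omega_k}\Delta_k/\gamma_k$ in (5) gives the following.

**Corollary 1.** *For any fixed reference network $h^0$, Theorem 1 holds with $\mathrm{KL}$ replaced by*
$$\sum_{k=1}^{K+1}\frac{\Delta_k^2}{\gamma_k^2}+\Big(\sum_{k=1}^K\frac{\sqrt{\omega_k}\,\Delta_k}{\gamma_k}\Big)^2$$
*and $\log(1/\delta)$ replaced by $K+\log(1/\delta)$.*

## 4 A lower bound

The next result holds in the smaller class $\mathcal H_\mu$, with the radius and margin requirements of MS. As in Magen and Shamir (2023), the reference network contains a decoder. Ours is a ReLU network of polynomial size that locally decodes a Reed–Muller code.

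**Theorem 3.** *For every integer $t\ge5$ there is $c_t>0$ with the following property. Let $K\ge2$, $\nu\ge1$ and $T\ge1$ be integers. Let $f\ge t+2$ be a power of two, and put $D=f^t$. For all sufficiently small $\gamma>0$, there are*

- *an architecture with $C=2$ and $N\le6K\nu(D+T)$;*
- *hyper-parameters with $\gamma_k\equiv\gamma$, and with $\nu D\le a_k\le5\nu D$ and $\nu\le1+\eta_k\le2\nu$ for $k\in[K]$;*
- *a reference network $h^0$, a number $\Delta>0$, and $S\ge c_tTD$ inputs, where*
$$S\ge c_t\,D^{-4/t}\cdot K^2\,\frac D\nu\,\frac{\Delta^2}{\gamma^2},$$

*such that every labeling of these inputs is realized by some $h\in\mathcal H_\mu$ with all $\Delta_k\le\Delta$, all radii at least $3\gamma$, and margin at least $4\gamma\zeta_{K+1}$.*

*Consequently, for every $m\ge S$ there is a distribution under which, with probability at least $3/4$, one of these networks has zero empirical margin loss, zero empirical sparse loss, and $R_0(h)\ge S/(32m)$.*

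In this family $D/\nu\asymp a/(1+\eta)^2$, and $\omega_k\le6D/\nu$ for small $\gamma$. With $\pi_k=1/K$, Theorem 1 gives
$$R_0(h)=\tilde O\Big(\big(K+K^2D/\nu\big)\frac{\Delta^2}{\gamma^2m}\Big).$$
When $\nu\le KD$, that is, when $(1+\eta)^2\lesssim Ka$, the two bounds agree up to logarithms and the factor $D^{4/t}$. Since $t$ is arbitrary, the exponents of $K$, $a$, $1+\eta$, $\Delta/\gamma$ and $m$ are optimal in this range.

## 5 Conclusion

At small margins, the statistical price of an active sub-network is set by its stable rank and the coherence of its rows, and it is quadratic in the depth. The relevant norms need to be controlled only where the training data use them.

Our improvement concerns orders of growth. The constants and logarithmic factors are not optimized, and we make no claim about numerical values on trained networks. The lower bound covers small margins and $(1+\eta)^2\lesssim Ka$. We do not know whether the term $a_k\gamma_k^2$ in $\omega_k$, or the additional restriction on the variance in Theorem 2, is necessary.

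## References

- P. Awasthi, N. Dikkala, P. Kamath, R. Meka. Learning neural networks with sparse activations. COLT, 2024.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- X. Li, Z. Sha, J. Jiang, J. Gao, A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
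- R. Muthukumar, J. Sulam. Adversarial robustness of sparse local Lipschitz predictors. arXiv:2202.13216, 2022.
- R. Muthukumar, J. Sulam. Sparsity-aware generalization theory for deep neural networks. arXiv:2307.00426, 2023.
- V. Nagarajan, J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019.
- C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.
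- S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 2012.

## Appendix A Missing Proofs

We use the following fact several times. If $n$ independent events each have probability at most $1/16$, then
$$\Pr[\text{at least }n/2\text{ of them occur}]\le2^n16^{-n/2}=2^{-n}.\tag{6}$$

### A.1 Sketches of a single layer

*Proof of Lemma 1.* Fix a row $w$, and let $M_l=\mathbb E\langle w+2^{-l}\tau g,v\rangle_+$. The corresponding coordinate of the readout has mean $M_0+\sum_l(M_l-M_{l-1})=M_L$. Since the ReLU is 1-Lipschitz, $|M_L-\langle w,v\rangle_+|\le2^{-L}\tau\|v\|$.

The $L+1$ summands are independent. The first has variance at most $\tau^2\|v\|^2$. The summand at level $l$ has second moment at most
$$4^{-l}\,16^l\,(4^{-l}+4^{1-l})\,\tau^2\|v\|^2=5\tau^2\|v\|^2.$$
Different rows use independent draws. This proves the first part.

The bits have the same law under $W$ and $W'$. By the chain rule, the divergence for one row is
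$$\frac{\|w-w'\|^2}{2\tau^2}\Big(1+\sum_{l=1}^L4^{-l}(4^l+4^{l-1})\Big)\le\frac{V\|w-w'\|^2}{2\tau^2}.$$
Summing over the rows proves the second part. ∎

### A.2 Accuracy of the verifier

*Proof of Proposition 1.* Call $\hat u_k$ *accurate* if (3) holds. In that case
$$\operatorname{supp}(x_k)\subset G_k\subset J_k\qquad(k\le K).\tag{7}$$

Suppose that all computed estimates are accurate. If the verifier reaches the output, then the margin of $\hat u_{K+1}$ differs from $\rho(h,z)$ by less than $2\gamma_{K+1}\zeta_{K+1}$. So it rejects whenever $\rho(h,z)\le0$. If $(h,z)$ is certified, then (7) shows that every admissibility test is passed, and the verifier accepts. It remains to bound the probability of an inaccurate estimate.

**Normalization.** Divide $x$ by $\mathsf M$, and divide $W_k,\xi_k,\bar\sigma_k$ by $\lambda_k$. By positive homogeneity, the decisions of the verifier do not change. We may thus assume that $\lambda_k=\zeta_k=1$ and $\xi_k=(1+\eta_k)^{-1/2}\le1$. Then (2) gives
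$$\bar\sigma_k\le\gamma_k\xi_k\quad(k\le K+1),\qquad\big(q_{k+1}/\gamma_k^2+a_k\big)\bar\sigma_k^2\le\pi_k\quad(k\le K).\tag{8}$$

Let the recursion continue formally after a rejection, so that all variables are defined. Put
$$\bar x_k=\Pi_{G_k}(W_k\hat x_{k-1}^0)_+,\qquad Y_k=\|\bar x_k-x_k\|^2/\gamma_k^2.$$
Let $\mathcal F_k$ be generated by the noisy matrices of layers $1,\dots,k$ and the sketches of layers $1,\dots,k-1$. For $k\in[K]$, let $E_k\in\mathcal F_k$ be the event that, for all $l\le k$:

- $\hat u_l$ is accurate and $(G_l,G_{l-1})$ is admissible;
- $\|\hat x_{l-1}^0\|\le2$ and $Y_l\le1/4$.

On $E_k$, (7) and admissibility give $\|x_l\|\le\|x_{l-1}\|$ for $l\le k$. Hence $\|x_k\|\le1$ and $\|\bar x_k\|\le3/2$.

**Step 1: the first layer.** Each coordinate of $\widetilde W_1^ix-u_1$ is centered, with variance at most $\gamma_1^2\xi_1^2/c_0$. By Chebyshev's inequality and (6), $\hat u_1$ is inaccurate with probability at most $d_12^{-n}$. If it is accurate, then $\bar x_1=x_1$ and $Y_1=0$.

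**Step 2: the new noise.** Condition on $\mathcal F_k$, on the event $E_k$, and put $v_k=4\bar\sigma_k^2/c_0$. By Lemma 1,
$$\hat x_k^i=\bar x_k+b+e^i\qquad(i=0,\dots,n).$$
Here $b$ is $\mathcal F_k$-measurable, and both $b$ and $e^i$ are supported in $G_k$. The vectors $e^i$ are independent, and their coordinates are independent and centered, with variance at most $v_k$. Since $4^L\ge N^2\ge(K+1)a_k$,
$$\|b\|^2\le a_k4^{-L}\cdot4\tau_k^2\le v_k/(K+1).$$
By (8), $\mathbb E\|\hat x_k^i-\bar x_k\|^2\le2a_kv_k\le8\pi_k/c_0$. Therefore
$$\mathbb E\|\hat x_k^i\|^2\le4,\qquad\Pr\big[\|\hat x_k^0\|>2\big]\le32\pi_k/c_0.\tag{9}$$

**Step 3: the next pre-activations.** Keep the same conditioning. Let $w$ be a row of $W_{k+1}$, and let $\tilde w^i$ be the corresponding row of $\widetilde W_{k+1}^i$. Admissibility gives $\|w[G_k]\|\le\xi_{k+1}$. By (8) and (9),
$$\mathbb E\big(\langle\tilde w^i,\hat x_k^i\rangle-\langle w,\bar x_k\rangle\big)^2\le\xi_{k+1}^2(\|b\|^2+v_k)+4\tau_{k+1}^2\le12\gamma_{k+1}^2\xi_{k+1}^2/c_0.$$
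A deviation of at least $\gamma_{k+1}\xi_{k+1}/2$ thus has probability at most $48/c_0\le1/16$, independently over $i\in[n]$.

Since $\bar x_k-x_k$ is supported in $G_k$, we also have $|\langle w,\bar x_k-x_k\rangle|\le\xi_{k+1}\gamma_k/2\le\xi_{k+1}\gamma_{k+1}/2$. By (6) and a union bound over the rows,
$$\Pr[E_k,\ \hat u_{k+1}\text{ is inaccurate}]\le d_{k+1}2^{-n}.\tag{10}$$

**Step 4: accumulation over layers.** Let $k<K$. Obtain $\mathcal F_k'$ from $\mathcal F_k$ by adding sketches $1,\dots,n$ of layer $k$ and the noisy matrices of layer $k+1$. Then $G_{k+1}$ is $\mathcal F_k'$-measurable, while sketch $0$ of layer $k$ is independent of $\mathcal F_k'$.

Let $E_k'\in\mathcal F_k'$ be the event that $E_k$ holds, $\hat u_{k+1}$ is accurate, and $(G_{k+1},G_k)$ is admissible. On this event put $A=W_{k+1}[G_{k+1},G_k]$. By (7) and the Lipschitz property of the ReLU,
$$\|\bar x_{k+1}-x_{k+1}\|\le\big\|A\,(\bar x_k-x_k+b+e^0)[G_k]\big\|.$$
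Now use $\|A\|\le1$, $\|A\|_F^2\le q_{k+1}$ and the fact that $e^0$ is centered:
$$\begin{aligned}
\mathbb E\big[\|\bar x_{k+1}-x_{k+1}\|^2\,\big|\,\mathcal F_k'\big]&\le\|\bar x_k-x_k+b\|^2+q_{k+1}v_k\\
&\le(1+\tfrac1K)\gamma_k^2Y_k+(K+1)\|b\|^2+q_{k+1}v_k\\
&\le(1+\tfrac1K)\gamma_k^2Y_k+2q_{k+1}v_k.
\end{aligned}$$
Dividing by $\gamma_{k+1}^2\ge\gamma_k^2$ and using (8), we obtain, on $E_k'$,
$$\mathbb E[Y_{k+1}\mid\mathcal F_k']\le(1+\tfrac1K)Y_k+8\pi_k/c_0.$$

Let $y_k=\mathbb E[Y_k\mathbf 1_{E_k}]$ and $p_k=\Pr[E_k',\,Y_{k+1}>1/4]$. Since $E_{k+1}\subset E_k'\cap\{Y_{k+1}\le1/4\}$ and $E_k'\subset E_k$,
$$y_{k+1}+p_k/4\le(1+\tfrac1K)y_k+8\pi_k/c_0,\qquad y_1=0.$$
Multiply by $(1+1/K)^{-k}$, which lies in $[1/e,1]$, and sum over $k<K$. The terms in $y_k$ telescope, and we get
$$\sum_{k<K}p_k\le32e/c_0.\tag{11}$$

**Step 5: the first failure.** Suppose that the verifier computes an inaccurate estimate, and let $\hat u_k$ be the first. All earlier estimates were accurate, and all earlier pairs were admissible. There are three cases.

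- If $k=1$, we are in the event of Step 1.
- If $k>1$ and $E_{k-1}$ holds, we are in an event of (10).
- Otherwise $E_1$ holds and $E_{k-1}$ fails. Let $l\le k-2$ be the last index for which $E_l$ holds. Then $E_l'$ holds, and either $\|\hat x_l^0\|>2$ or $Y_{l+1}>1/4$.

By Step 1 and (9)–(11), the total probability is at most $N2^{-n}+32(1+e)/c_0\le1/16$. ∎

### A.3 Sparsity-aware generalization

*Proof of Theorem 1.* Let $\bar\sigma\le\sigma$ be the chosen variances. For each integer $\kappa\ge1$, apply Lemma 3 of Appendix B with $\mathcal B$ equal to the whole weight space. Intersect the resulting cells with $\mathcal H$, and discard the empty ones.

In each cell $\mathcal A$ choose a network $h^0$. Apply Lemma 2 of Appendix B with $|\Theta|=1$ and failure probability $\delta2^{-\kappa}/(16e^{4\kappa})$. None of these choices depends on the sample. The failure probabilities sum to at most $\delta$ over all cells and all $\kappa$.

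Let $h\in\mathcal H$ have finite divergence, since otherwise there is nothing to prove. Put $\kappa=1+\lfloor\mathrm{KL}(\mathcal N(h,\bar\sigma^2)\|\mathcal P)\rfloor$, and let $\mathcal A$ be the cell of $h$ at this level. Then $\|h-h^0\|_{\bar\sigma}^2\le196\kappa$.

Because $\mathcal A\subset\mathcal H$, every pair with $|G|\le a_k$ and $|G'|\le a_{k-1}$ is admissible. Hence $\hat R_{\mathcal A}(h)=\hat R_{\rm sp}(h)$. The quantity $\beta$ in Lemma 2 satisfies
$$m\beta\le c\,\kappa\log^3N\log m+\log(2\sqrt m/\delta)+5\kappa+3.$$
So $6\beta\le B$ for a suitable absolute constant in $B$, and the claim follows. ∎

*Proof of Theorem 2.* Let $\mathcal B$ be the set of weight tuples $U$ such that
$$\|U_k\|_{(s_k,s_{k-1})}\le\frac{\xi_k}{4(K+1)}\qquad\text{for all }k\in[K+1]\text{ and all choices in }\Theta.$$
This set is closed, convex and symmetric.

A standard Gaussian $a\times a'$ matrix has norm greater than $\sqrt a+\sqrt{a'}+r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001). A union bound over sub-matrices, layers and $\Theta$, together with the definitions of $\alpha_k$ and $\tilde\sigma_k$, gives $\mathcal N(0,\tilde\sigma^2)(\mathcal B)\ge1/2$.

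Repeat the previous proof with this $\mathcal B$, the variances $\tilde\sigma$ and the set $\Theta$, without intersecting the cells with $\mathcal H$. It remains to show that $\hat R_{\mathcal A}(h)\le\hat R_{\rm loc}(h)$ for $h\in\mathcal A$.

Suppose that (4) holds for $(h,z)$ with some choice in $\Theta$, and let $h'\in\mathcal A$. Since $h-h'\in4\mathcal B$, we have $\|W_k-W_k'\|_{(s_k,s_{k-1})}\le\xi_k/(K+1)$. Using $\xi_k\le\lambda_k$ and the triangle inequality,
$$\|W_k'[J_k,J_{k-1}]\|\le\lambda_k\quad(k\le K),\qquad\max_i\|W_k'[i,J_{k-1}]\|\le\xi_k\quad(k\le K+1).$$
The second inequality also gives $\|W_k'[J_k,J_{k-1}]\|_F^2\le a_k\xi_k^2\le q_k\lambda_k^2$. All pairs $(J_k,J_{k-1})$ are therefore admissible for $\mathcal A$, and $(h,z)$ is certified. ∎

### A.4 The lower bound

*Proof of Theorem 3.* We first build a network for $\nu=1$, and then replicate its neurons.

**The code.** We use the classical local decoding of Reed–Muller codes (see Yekhanin, 2012). Let $\mathbb F$ be the field with $f$ elements. Choose $I\subset\mathbb F$ of size $\lfloor(f-2)/t\rfloor+1$, which is at least $\max\{2,f/(2t)\}$.

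Every map $I^t\to\{0,1\}$ extends to a polynomial on $\mathbb F^t$ of total degree at most $f-2$. Such a polynomial sums to zero over every line, because $\sum_{r\in\mathbb F}r^j=0$ for $0\le j\le f-2$. Compose it with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$. This gives an extension $\mathsf c\in\{0,1\}^{\mathbb F^t}$ of the original map with
$$\mathsf c(i)\equiv\sum_{p\in\ell}\mathsf c(i+p)\pmod2\tag{12}$$
for every $i$ and every line $\ell$ through the origin, with the origin removed. These punctured lines are disjoint. Their number is $\Lambda=(D-1)/(f-1)\ge D/f$.

Identify $\mathbb F^t$ additively with a vector space over $\mathbb F_2$. Put $\chi_i(p)=(-1)^{i\cdot p}$ and $H=D^{-1/2}(\chi_i(p))_{i,p}$. The matrix $H$ is symmetric and orthogonal, and
$$H\operatorname{diag}(\chi_i)H\mathsf c=\mathsf c(\cdot+i).\tag{13}$$

**The inputs.** There are three kinds of coordinates: memory units $(p,b,b')\in\mathbb F^t\times\{\pm1\}^2$, address units $\tau\in[T]$, and a constant unit $\star$.

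The input indexed by $(i,\tau)\in I^t\times[T]$ has the value $(2D)^{-1/2}\mathbf 1\{b=\chi_i(p)\}$ at each memory unit. It equals $1$ at the address $\tau$ and at $\star$, and $0$ at the other addresses. Its norm is $\mathsf M=\sqrt3$. There are $S=T|I|^t\ge TD/(2t)^t$ inputs.

A labeling of the inputs gives codewords $\mathsf c_1,\dots,\mathsf c_T$, where the bit $1$ stands for the first class. Set
$$g=60\gamma,\qquad\beta=\frac{1280f^2\gamma}{K\sqrt D},\qquad\beta^*=\beta\sum_{k=0}^{K-2}(1-kg).$$
For small $\gamma$ we have $\beta^*\ge\beta K/4$.

**Layers $1,\dots,K-1$.** Every hidden layer copies $\star$. The other pre-activations, as functions of the preceding layer $x$, are
$$\text{address }\tau':\ \ x[\tau']-g\,x[\star],\qquad\text{memory }(p,b,b'):\ \ x[p,b,b']-\beta\sum_{\tau'}\big(b'(H\mathsf c_{\tau'})_p\big)_+\,x[\tau'].$$
Layer $K-1$ has no address units.

On the input $(i,\tau)$, the address $\tau$ has the value $1-kg$ in layer $k$, and every other address has pre-activation $-g$. Memory units that start at zero stay at zero. For small $\gamma$, the other memory units stay positive, and in layer $K-1$ they equal $(2D)^{-1/2}-\beta^*(b'(H\mathsf c_\tau)_p)_+$.

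Define $\phi_p=-\sum_{b,b'}bb'\,x_{K-1}[p,b,b']$. Then $\phi=\beta^*\operatorname{diag}(\chi_i)H\mathsf c_\tau$, so $H\phi=\beta^*\mathsf c_\tau(\cdot+i)$ by (13). The linear map $x_{K-1}\mapsto H\phi$ has orthogonal rows of norm $2$.

**Layer $K$ and the output.** Besides $\star$, layer $K$ has $D-1$ units $(\ell,j)$, with $0\le j\le f-2$. Their pre-activations are
$$\frac1{2f}\Big(\sum_{p\in\ell}(H\phi)_p-j\beta^*x_{K-1}[\star]\Big).$$
Let $\psi_0=1$ and $\psi_j=2(-1)^j$ for $j\ge1$. For integers $0\le w\le f-1$, we have $\sum_{j=0}^{f-2}\psi_j(w-j)_+=w\bmod2$. The output is $(\varphi,-\varphi)$, where
$$\varphi=\frac1{2\sqrt D}\Big(\sum_{\ell,j}\psi_j\,x_K[\ell,j]-\frac{\beta^*\Lambda}{4f}\,x_K[\star]\Big)=\frac{\beta^*\Lambda}{4f\sqrt D}\Big(\mathsf c_\tau(i)-\frac12\Big).$$
The second equality follows from (12). The prediction is therefore correct, with margin at least $\beta^*\sqrt D/(4f^2)\ge80\gamma$.

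**Replication.** Replace each hidden unit by $\nu$ copies, and divide the weights leaving each copy by $\sqrt\nu$. Inner products between rows are preserved. The pre-activations of layer $k\in[K+1]$ are multiplied by $\nu^{(k-1)/2}$.

Choose $s_k=\nu(T-1)$ for $k\le K-2$, and $s_{K-1}=s_K=0$. Each $a_k$ with $k\in[K]$ then equals $\nu(4D+2)$, $\nu(4D+1)$ or $\nu D$, and the bound on $N$ holds. Choose
$$\xi_k=1+1/K\ \ (k\le K+1),\qquad1+\eta_k=\nu(1+1/K)\ \ (k<K),\qquad1+\eta_K=2\nu.$$
For $k\le K+1$,
$$\xi_k\zeta_{k-1}\le\sqrt6\,(1+1/K)^{(3K+1)/2}\,\nu^{(k-1)/2}\le20\,\nu^{(k-1)/2}.$$
The inactive addresses thus give radius at least $3\gamma$, and the margin is at least $4\gamma\zeta_{K+1}$.

**Membership in $\mathcal H_\mu$.** Let $\gamma\to0$, so that $g,\beta,\beta^*\to0$. The limiting matrices are as follows.

- For $k<K$, each row has norm $1$ and at most $\nu$ nonzero entries. It equals $\nu-1$ other rows, and its support is disjoint from those of the rest. The babel function is at most $\nu-1<\eta_k$.
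- In layer $K$ no column is removed, since $s_{K-1}=0$. The rows of $\star$ have norm $1$ and are orthogonal to all other rows. The $\nu(f-1)$ rows belonging to a line are equal, have squared norm $(f-1)/f^2$, and are orthogonal to the rest. The babel function is at most $\max\{\nu-1,\nu(f-1)^2/f^2\}<\nu\le\eta_K$.
- The output rows have norm less than $1$.

All constraints hold strictly in the limit. The sparse norms and babel functions are continuous there, and there are finitely many labelings. Hence all our networks lie in $\mathcal H_\mu$ for small $\gamma$.

**Distance from the reference.** Let $h^0$ be the network in which all codewords are zero. Only layers $1,\dots,K-1$ depend on the codewords. For these layers,
$$\|W_k-W_k^0\|_F^2=2\nu\beta^2\sum_\tau\|H\mathsf c_\tau\|^2\le2\nu\beta^2TD=2\cdot1280^2\,\frac{\nu D^{4/t}T\gamma^2}{K^2}=:\Delta^2.$$
Solving for $T$ and using $S\ge TD/(2t)^t$ gives the stated bound on $S$.

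**The distribution.** Give every input the first label. Put mass $1/(8m)$ on each of $S-1$ inputs, and the remaining mass on the last one. By Markov's inequality, with probability at least $3/4$, at most half of the $S-1$ light inputs occur in the sample.

Choose the network that assigns the second label to exactly the unseen light inputs. Its empirical losses vanish, and its risk is at least $(S-1)/(16m)\ge S/(32m)$. ∎

## Appendix B PAC-Bayes Tools

### B.1 A bound on a fixed set of networks

We use the theorem of Maurer (2004). Fix a loss with values in $[0,1]$, a prior $P$ and $m\ge8$. With probability at least $1-\delta$, every posterior $Q$ satisfies
$$\mathrm{kl}(\hat L_Q\,\|\,L_Q)\le\beta:=\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt m/\delta)}m.$$
Here $\hat L_Q$ and $L_Q$ are the $Q$-averages of the empirical and population losses, and $\mathrm{kl}$ is the divergence between Bernoulli laws. Since $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)$ for $q\ge p$, it follows that
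$$L_Q\le\hat L_Q+\sqrt{2\hat L_Q\beta}+2\beta.\tag{14}$$

**Lemma 2.** *Fix a nonempty set $\mathcal A$ of networks, a network $h^0$, and a finite set $\Theta$ of hyper-parameter choices. Fix variances $\bar\sigma$ that are at most those in (2) for every choice in $\Theta$. Let $\hat R_{\mathcal A}(h)$ be the fraction of training samples that are certified under no choice in $\Theta$. With probability at least $1-\delta$, every $h\in\mathcal A$ satisfies*
$$R_0(h)\le\hat R_{\mathcal A}(h)+\sqrt{2\hat R_{\mathcal A}(h)\beta}+6\beta,\qquad\beta=\frac{c\,\|h-h^0\|_{\bar\sigma}^2\log^3N\,\log(m|\Theta|)+\log(2\sqrt m/\delta)}m.$$

*Proof.* The law of a report depends on the hyper-parameters only through $\bar\sigma$. The same report can therefore be used for every choice in $\Theta$.

Let $n'$ be the least odd integer with $2^{n'}\ge m|\Theta|$. As hypotheses we take $n'$-tuples of reports. The loss of a tuple at $z$ is $0$ if, for some choice in $\Theta$, the verifier accepts on a majority of the reports. Otherwise the loss is $1$. This loss is measurable and does not depend on $h$.

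Let $Q_h$ be the law of $n'$ independent reports on $h$, and take the prior $Q_{h^0}$. By Lemma 1,
$$\mathrm{KL}(Q_h\|Q_{h^0})\le n'\big(n+(n+1)V\big)\frac{c_0V}2\|h-h^0\|_{\bar\sigma}^2\le c\,\|h-h^0\|_{\bar\sigma}^2\log^3N\,\log(m|\Theta|).$$

Let $h\in\mathcal A$, and apply Proposition 1 and (6). If $\rho(h,z)\le0$, the loss is $0$ with probability at most $|\Theta|2^{-n'}\le1/m$. If $(h,z)$ is certified under some choice, the loss is $1$ with probability at most $1/m$. Hence
$$R_0(h)\le L_{Q_h}+1/m,\qquad\hat L_{Q_h}\le\hat R_{\mathcal A}(h)+1/m.$$
Substitute these into (14) and use $\beta\ge1/m$. ∎

### B.2 Arbitrary priors

The last lemma reduces an arbitrary prior to a controlled number of reference networks. Its proof combines Fano's inequality with the packing argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Lemma 3.** *Let $\kappa\ge1$, and let $\mathcal B$ be a closed, convex, symmetric set with $\mathcal N(0,\bar\sigma^2)(\mathcal B)\ge1/2$. The set*
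$$\mathcal L_\kappa=\{h:\ \mathrm{KL}(\mathcal N(h,\bar\sigma^2)\,\|\,\mathcal P)\le\kappa\}$$
*can be partitioned into at most $16e^{4\kappa}$ cells such that any $h,h'$ in the same cell satisfy $\|h-h'\|_{\bar\sigma}\le14\sqrt\kappa$ and $h-h'\in4\mathcal B$.*

*Proof.* Suppose that $h_1,\dots,h_M\in\mathcal L_\kappa$, and that there are disjoint measurable sets $U_i$ with $\mathcal N(h_i,\bar\sigma^2)(U_i)\ge1/2$. Some $U_i$ has prior mass at most $1/M$. Data processing then gives $\kappa\ge\frac12\log M-\log2$, that is,
$$M\le4e^{2\kappa}.\tag{15}$$

Take a maximal family in $\mathcal L_\kappa$ for which the sets $h_i+\mathcal B$ are disjoint. By (15), it has at most $4e^{2\kappa}$ members. By maximality, the sets $h_i+2\mathcal B$ cover $\mathcal L_\kappa$.

Next, suppose that $\mathcal L_\kappa$ contains $M=\lfloor4e^{2\kappa}\rfloor+1$ points at pairwise $\|\cdot\|_{\bar\sigma}$-distance greater than $7\sqrt\kappa$. Let $U_i$ be the open Voronoi cell of $h_i$. The Gaussian tail bound gives
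$$\mathcal N(h_i,\bar\sigma^2)(U_i^c)\le Me^{-49\kappa/8}\le5e^{-4}<1/2,$$
which contradicts (15). A maximal separated family therefore has at most $4e^{2\kappa}$ members, and the balls of radius $7\sqrt\kappa$ around them cover $\mathcal L_\kappa$.

Turn each of the two covers into a partition, and take their common refinement. ∎
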